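# COUNTING CROSSINGS IN SIMULATED ANNEALING: A SHORT PROOF OF CATONI'S ROUGH ESTIMATES AND OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

We consider Metropolis annealing on a finite set, with a symmetric irreducible communication kernel and nonincreasing temperatures. In 1992 Catoni proved exit estimates for this chain that are uniform in the schedule and the energy. He deduced that the smallest worst-case probability of missing the ground states after $N$ steps is of exact order $N^{-1/D}$ when the difficulty $D$ of the landscape is positive. He also showed that suitably tuned exponential schedules attain this exponent.

We give a short, self-contained proof of the exit estimates and of the convergence theorems, with the same uniformity and no logarithmic loss. It rests on the fact that the entrances of a trajectory into a set alternate with its exits. The resulting inequality holds for heating as well as for cooling, so it also applies to the time-reversed chain. No induction on cycles is needed.

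**Contents**

Introduction
1. Earlier work
2. A crossing point of view
3. The model
4. Exit estimates
5. No schedule beats the difficulty
6. A sufficient condition for fast convergence
7. Schedules of optimal order
8. Exponential schedules

Conclusion

**Introduction.** An annealing run of prescribed length can fail in two ways. If it ends too hot, it is not concentrated on the ground states. If it cools too early, it may be caught in a well. Catoni [2] found the best compromise, which is governed by the largest ratio of the depth of a well to the energy of its bottom.

His paper has two layers. Theorems 4.3 and 4.4, which he calls the main theorems, describe exits from subsets of the state space. Theorems 5.2, 7.1 and 8.1 give the convergence rate. We prove all five, keeping their numbers, and assume no result of [2].

## 1. Earlier work

Three lines of work are close to this one.

1. The proof in [2] adapts the cycle analysis of Freidlin and Wentzell [7] to varying temperature. Four statements are carried together through an induction on the size of the domain, and a second induction, on depths, yields the rate. Trouvé [15] extended the theory to nonreversible chains. Miclo [12] obtained limit laws for inhomogeneous exit problems by semigroup methods.

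2. The simplest earlier route to the exponent known to us uses piecewise constant schedules and estimates at fixed temperature; see Cot and Catoni [5] and Catoni's notes [3]. It covers nonreversible chains and is the one used in the recent paper [8]. It relies on the Freidlin–Wentzell theory, and the bound of [5] with the optimal exponent carries a power of $\ln N$ (see [8], Theorem 2.7).

3. Hajek [9] characterized the convergent schedules, using the finiteness of the expected exit time measured on the clock $\sum_n e^{-H/T_n}$. Connors and Kumar [4] showed that the *orders of recurrence*, which are critical exponents of weighted occupation series, balance across every cut of the graph. See also Borkar [1] and Niemiro and Pokarowski [14]. Our Lemma 4.1 is a finite time, uniform form of this balance.

Several other ingredients are borrowed. Lemma 4.2 uses Khas'minskii's argument [11]. The path reversal in Section 6 is familiar from Crooks [6] and Neal [13]. Giving up a small part of the motion of the Gibbs measure has a parallel in the weak action of He, Jiang, Lei, Wang and Zhang [10]. The thresholded difference inequalities, the last-visit decomposition and the observation recorded as Lemma 5.1 come from [2].

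## 2. A crossing point of view

Give each crossing of a cut a weight in $[0,1]$ which is monotone in time. Since the crossings alternate in direction, the total weights in the two directions differ by at most one. Taking expectations bounds weighted occupation times, and Khas'minskii's argument upgrades the bound to an exponential moment.

Read backwards, a cooling schedule is a heating schedule, and the same exponential moment is available. It bounds the density of the annealing chain with respect to the Gibbs weights, as long as cooling is slow. Once the weight of a state has fallen below $\varepsilon$, we stop requiring slowness there and discard the surplus mass. The losses telescope to $O(\varepsilon)$.

The whole proof of the convergence theorems consists of Lemmas 4.1 and 4.2 and Sections 5–8. The rest of Section 4 derives the exit estimates from the same two lemmas and is not used afterwards.

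## 3. The model

Let $E$ be a finite set with at least two points, $q$ a symmetric irreducible Markov kernel on $E$, and $U$ a function on $E$ with minimum $0$. Write $x\sim y$ if $x\ne y$ and $q(x,y)>0$. The *height* of this edge is $U_x\vee U_y$.

A *cooling schedule* is a nondecreasing sequence of inverse temperatures $\beta_n=1/T_n\in[0,\infty)$, $n\in\mathbb Z$. The chain moves from $X_{n-1}$ to $X_n$ by the Markov matrix with entries
$$p_n(x,y)=q(x,y)e^{-\beta_n(U_y-U_x)^+},\qquad x\neq y.$$
Every measure $\pi$ proportional to $e^{-\beta_nU}$ satisfies
$$\pi(x)p_n(x,y)=\pi(y)p_n(y,x).\tag{1}$$
We write $P_{m,i}$ and $\mathbb E_{m,i}$ for the chain started from $X_m=i$, and put $\tau_A=\inf\{n>m:X_n\notin A\}$.

A *cycle* is a singleton or a connected component of a set $\{U\le s\}$. For a cycle $C$, let $U(C)=\min_CU$, let $F(C)$ be the set where this minimum is attained, and let $B(C)$ be the set of neighbours of $C$ outside $C$. The depth and the exit level of $C$ are
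$$H(C)=\min_{j\in B(C)}(U_j-U(C))^+,\qquad s_C=U(C)+H(C),$$
with $H(E)=\infty$. For both kinds of cycle $C\ne E$, the definitions give
$$U\le s_C\ \text{ on } C,\qquad U_x\vee U_j=s_C\vee U_j\quad\text{if } x\in C,\ j\notin C,\ x\sim j.\tag{2}$$
In particular,
$$p_n(x,E-C)\le e^{-\beta_n(s_C-U_x)},\qquad x\in C.\tag{3}$$

The maximal cycles contained in a set $A\ne E$ form a partition $\mathcal M(A)$. Their largest depth is $H(A)$, with $H(\emptyset)=0$. For $x\in E$, let $S_A(x)$ be the least $s$ such that some path from $x$ to $E-A$ lies in $\{U\le s\}$. Put $h_A=S_A-U$, which vanishes outside $A$. Clearly
$$S_A(x)\le U_x\vee S_A(y),\qquad x\sim y.\tag{4}$$
Moreover,
$$S_A=s_C\ \text{ on each } C\in\mathcal M(A),\qquad\text{hence}\qquad H(A)=\max h_A.\tag{5}$$
Indeed, $S_A\ge s_C$ on $C$ by (2). Conversely, the component of $\{U\le s_C\}$ containing $C$ is a strictly larger cycle, so it meets $E-A$.

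For $\lambda>0$, the two difficulties of [2] are the following maxima over cycles:
$$D_\lambda=\max_{U(C)\ge\lambda}\frac{H(C)}{U(C)},\qquad \tilde D_\lambda=\max_{U(C)>0}\frac{H(C)}{U(C)\vee\lambda}.$$
An empty maximum is $0$. The two agree when $\lambda$ is at most the smallest positive value of $U$. By (5),
$$h_{E-F(E)}(x)\le\tilde D_\lambda\,(U_x\vee\lambda).\tag{6}$$
The probability of failure is
$$M_\lambda(N)=\max_iP_{0,i}\big(U(X_N)\ge\lambda\big).$$

We fix the constants
$$\kappa=\min_{x\sim y}q(x,y),\qquad K_0=(1+|E|\kappa^{-2})^{|E|},\qquad K_1=1+|E|K_0,\qquad a=\frac1{4K_1}.$$
The letters $c$ and $K$ denote positive constants which may change from line to line and **depend only on $(E,q)$**. Finally, put
$$\Theta_H(m,n)=\exp\Big(a\sum_{l=m+1}^ne^{-\beta_lH}\Big).$$

## 4. Exit estimates

*Two lemmas on monotone schedules.* In these two lemmas, $(\beta_n)$ may be nondecreasing or nonincreasing.

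**LEMMA 4.1.** *Let $\sigma\ge m$ be a bounded stopping time and let $s\in\mathbb R$. Define a measure $g$ on $E$ by*
$$g(x)=\mathbb E_{m,i}\sum_{m\le n<\sigma}e^{-\beta_{n+1}(s-U_x)}\mathbf 1(X_n=x).$$
*If $x\in A\ne E$ and $S_A(x)\le s$, then*
$$g(x)\le K_0\big(\omega+g(E-A)\big)\tag{7}$$
*with $\omega=1$. For a cooling schedule one may also take $\omega=\mathbf 1_A(i)\,e^{-\beta_{m+1}(s-S_A(i))}$.*

*The same holds for any chain whose off-diagonal transition probabilities lie between $\kappa$ and $\kappa^{-1}$ times $\mathbf 1(y\sim z)e^{-\beta_n(U_z-U_y)^+}$.*

PROOF. Let $x\in W\subset A$, and let $t$ be the least height of an edge leaving $W$. Then $t\le S_A$ on $W$, and in particular $t\le s$. Give a jump made at time $n\in(m,\sigma]$ the weight $e^{-\beta_n(s-t)}\le1$.

Exits from $W$ alternate with entrances. Under heating, pair each exit with the next entrance, whose weight is at least as large. Only the last exit can remain unpaired. Under cooling, pair each exit with the preceding entrance. Only the first exit can remain unpaired, and only if $i\in W$, in which case $t\le S_A(i)$. In both cases,
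$$\text{total weight of exits}\ \le\ \omega+\text{total weight of entrances}.$$

For an edge $y\sim z$, the expected total weight of the jumps from $y$ to $z$ lies between $\kappa$ and $\kappa^{-1}$ times
$$\mathbb E_{m,i}\sum_{m\le n<\sigma}e^{-\beta_{n+1}(s-U_y)}\,e^{-\beta_{n+1}(U_y\vee U_z-t)}\,\mathbf 1(X_n=y).$$
This expression is at most $g(y)$ if the edge crosses the cut in either direction. It equals $g(y)$ if the edge has height $t$. Hence some $y\in W$ satisfies
$$\kappa\, g(y)\le\omega+\kappa^{-1}|E|\,g(E-W).$$
Removing this $y$ from $W$ multiplies $\omega+g(E-W)$ by at most $1+|E|\kappa^{-2}$. Start from $W=A$ and repeat until $x$ has been removed. $\square$

**LEMMA 4.2.** *For $A\ne E$, put $R=\sum_{m\le n<\tau_A}e^{-\beta_{n+1}h_A(X_n)}$. For every $i\in E$,*
$$\mathbb E_{m,i}\,e^{2aR}\le2.\tag{8}$$
*Consequently, with $\Theta=\Theta_{H(A)}$,*
$$P_{m,i}(\tau_A\ge n)\le2\,\Theta(m,n)^{-2},\qquad n\ge m,\tag{9}$$
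$$\mathbb E_{m,i}\sum_{m\le n<\tau_A}\Theta(m,n+1)\,e^{-\beta_{n+1}h_A(X_n)}\le2/a.\tag{10}$$

PROOF. If $i\in A$, apply (7) to each $x\in A$ with $s=S_A(x)$ and $\sigma=\tau_A\wedge N$. Here $g(E-A)=0$, so letting $N\to\infty$ gives $\mathbb E_{m,i}R\le|E|K_0$. A start outside $A$ adds one term, equal to $1$. Thus $\mathbb E_{m,i}R\le K_1$ for all $m$ and $i$.

Write $r_n$ for the terms of $R$. Then
$$R^k\le k!\sum_{n_1\le\dots\le n_k}r_{n_1}\cdots r_{n_k}.$$
The Markov property at times $n_{k-1},\dots,n_1$ gives $\mathbb E_{m,i}R^k\le k!K_1^k$. Since $2aK_1=1/2$, summing the exponential series proves (8).

For $n\le\tau_A$ we have $\Theta(m,n)\le e^{aR}$ by (5). So (9) follows from Markov's inequality, and (10) from $Re^{aR}\le e^{2aR}/a$. $\square$

*The exit theorems.* From now on $(\beta_n)$ is a cooling schedule. For $m<n$ and $i,j\in E$, put
$$G_A(m,i;n,j)=P_{m,i}(X_n=j,\ \tau_A\ge n).$$
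Call a nonnegative kernel $W(m,n)$, $m<n$, *right $H$-bounded* or *left $H$-bounded* if, respectively,
$$\sup_m\sum_nW(m,n)\Theta_H(m,n)\le K\qquad\text{or}\qquad\sup_n\sum_mW(m,n)\Theta_H(m,n)\le K.$$
Both properties are preserved by composition of kernels, because $\Theta_H(m,l)\Theta_H(l,n)=\Theta_H(m,n)$.

**THEOREM 4.3.** *Let $A\ne E$, and let $C\ne E$ be a cycle. For every energy and every cooling schedule, (9) holds, together with the following.*

(i) *If $A\subset C$, $i\in C$ and $j\in B(C)$, then $e^{\beta_{m+1}(U_j-S_A(i))^+}G_A(m,i;n,j)$ is left and right $H(A)$-bounded.*

(ii) *If $C\in\mathcal M(A)$ and $i\in A$, then $P_{m,i}(X_{n-1}\notin C,\ X_n\in C,\ \tau_A\ge n)$ is left and right $H(A)$-bounded.*

(iii) *If $i\in C$, then*
$$P_{m,i}(\tau_C>n)\ge c\prod_{l=m+1}^n\big(1-Ke^{-\beta_lH(C)}\big)^+.$$

(iv) *If $i\in C$ and $j\in B(C)$, then*
$$\sum_{l=m+1}^ne^{\beta_l(U_j-s_C)^+}G_C(m,i;l,j)\ge c\Big(1-\frac K{\Theta_{H(C)}(m,n)}\Big).$$

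Let $H_1>\dots>H_r$ be the depths of the cycles contained in $E-F(E)$, and let $H_0=\infty$. Let $F_k$ be the union of the sets $F(C)$ over all cycles with $H(C)\ge H_k$. Note that $F_r=E$.

**THEOREM 4.4.** *For every energy and every cooling schedule, if $0\le k<r$, $i\in F_k$ and $j\notin F_k$, then $e^{\beta_{m+1}(U_j-U_i)^+}G_{E-F_k}(m,i;n,j)$ is left $H_{k+1}$-bounded.*

REMARK. In [2] these estimates are stated through comparison kernels $Q_m^n\ge0$, $m\le n$. The class $\mathcal D^r(H,a',b)$ is defined by
$$1-(1+b)\prod_{l=m+1}^{n-1}(1-a'e^{-\beta_lH})\le\sum_{k=m}^{n-1}Q_m^k\le1,$$
and $\mathcal D^l(H,a',b)$ by the same bounds on $\sum_{k=m+1}^nQ_k^n$. To recover that form, note that
$$\Theta_H(m,n)^{-1}\le\prod_{l=m+1}^n\big(1-\tfrac a2e^{-\beta_lH}\big).$$
If $W$ is right (left) $H$-bounded, complete $W/K$ on the diagonal so that its rows (columns) sum to one. This gives $W\le KQ$ with $Q$ in the right (left) class and $a'=a/2$. In (iv), divide the sum by $c$, truncate it at $1$, and let $Q_m^n$ be the increments in $n$.

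Now $S_A(i)=U_i$ for $i\notin A$, and $S_A\le s_C$ on $C$ when $A\subset C$. Hence (i), applied to $C-A$, gives both (45) and (49) of [2]. Statements (iii), (iv), (9), (ii) and Theorem 4.4 give its (46), (47), (48), (50) and (51), respectively. The cases $A=E$ and $C=E$ are trivial. Zero temperatures are covered by replacing $\beta_n$ with $\beta_n\wedge t$ and letting $t\to\infty$ along a subsequence on which the kernels $Q$ converge pointwise.

All the left bounds come from one time reversal.

**LEMMA 4.5.** *For $A\ne E$ and $i,j\in E$, the kernel $e^{\beta_{m+1}(U_j-S_A(i))}G_A(m,i;n,j)$ is left $H(A)$-bounded.*

PROOF. Fix $n$ and write $\Theta=\Theta_{H(A)}$. Define $u_n=\mathbf 1_{\{j\}}$ and $u_{k-1}=\mathbf 1_A\,p_ku_k$ for $k\le n$, so that $G_A(k-1,i;n,j)=(p_ku_k)(i)$. Put $\pi_k=e^{\beta_k(U_j-U)}$, and regard $\rho_k=\pi_ku_k$ as a measure. By (1), $\pi_k\cdot(p_ku_k)=\rho_kp_k$. Therefore
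$$\rho_n=\gamma_n,\qquad\rho_{k-1}\le\mathbf 1_A\cdot(\rho_kp_k)+\gamma_{k-1},\tag{11}$$
where $\gamma_n=\delta_j$ and $\gamma_k=(\pi_k-\pi_{k+1})^+u_k$ for $k<n$.

Each sequence $k\mapsto\pi_k(x)$ is either nondecreasing, or nonincreasing with values in $[0,1]$. Also $u_k\le2/\Theta(k,n)$ by (9). Hence
$$\sum_{l\le n}\Theta(l,n)\gamma_l(E)\le1+2|E|.$$

By (11), $\rho_k$ is dominated by a sum over $l\in[k,n]$. Its $l$th term is the measure obtained by starting from $\gamma_l$, moving by $p_l,p_{l-1},\dots,p_{k+1}$, and killing on arrival outside $A$. These are heating chains. Applying (10) to each of them gives
$$\sum_{k\le n}\Theta(k-1,n)\sum_y\rho_k(y)e^{-\beta_kh_A(y)}\le\frac2a\,(1+2|E|).$$
Finally, (4) implies $p_k(y,i)e^{-\beta_kh_A(i)}\le e^{-\beta_kh_A(y)}$ for all $y$. Thus
$$e^{\beta_k(U_j-S_A(i))}G_A(k-1,i;n,j)=e^{-\beta_kh_A(i)}(\rho_kp_k)(i)\le\sum_y\rho_k(y)e^{-\beta_kh_A(y)}.\qquad\square$$

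PROOF OF THEOREM 4.3.

POINT (i). Write $\Theta=\Theta_{H(A)}$. If $U_j<s_C$, then $H(C)=H(A)=0$, the prefactor is $1$, and $\Theta(m,n)=e^{a(n-m)}$. Both bounds then follow from (9).

Suppose that $U_j\ge s_C$, so that $U_j\ge S_A$ on $C$. The left bound is Lemma 4.5. For the right bound, fix $N$ and put
$$z_n=\mathbb E_{m,i}\big[e^{-\beta_{n+1}(U_j-U(X_n))};\ \tau_A>n\big],\qquad Z_n=\sum_{l=n}^Nz_l.$$
Apply Lemma 4.1 from time $n$, with $s=U_j$ and the second choice of $\omega$. Whether or not the starting point $x$ lies in $A$, we have $\omega+g(E-A)=e^{-\beta_{n+1}(U_j-S_A(x))}$. Hence
$$Z_n\le K_1\,\mathbb E_{m,i}\big[e^{-\beta_{n+1}(U_j-S_A(X_n))};\ \tau_A>n\big]\le K_1e^{\beta_{n+1}H(A)}z_n.$$
Summation by parts now gives
$$\begin{aligned}\sum_{n=m}^N\Theta(m,n+1)^2z_n&=Z_m+\sum_{n=m}^N\big(\Theta(m,n+1)^2-\Theta(m,n)^2\big)Z_n\\&\le Z_m+2aK_1\sum_{n=m}^N\Theta(m,n+1)^2z_n.\end{aligned}$$
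Since $2aK_1=1/2$ and $G_A(m,i;n+1,j)\le z_n$, we obtain slightly more than required:
$$\sum_n\Theta(m,n)^2\,G_A(m,i;n,j)\le2K_1e^{-\beta_{m+1}(U_j-S_A(i))}.\tag{12}$$

POINT (ii). For an edge $y\sim z$, put
$$J_i^{yz}(m,n)=P_{m,i}(X_{n-1}=y,\ X_n=z,\ \tau_A\ge n).$$
It suffices to treat $J_i^{yz}$ for $y\in A-C$ and $z\in C$. Such an edge leaves the cycle of $\mathcal M(A)$ containing $y$, so its height is at least $S_A(y)$. Thus $p_n(y,z)\le e^{-\beta_nh_A(y)}$, and (10) gives the right bound.

For the left bound, observe that $J_i^{xx'}$ is left $H(A)$-bounded for every edge $x\sim x'$ of height at least $S_A(i)$. This is Lemma 4.5 with $j$ the higher endpoint. If that endpoint is $x$, the shift of one time step costs one extra term and a factor at most $e^a$.

This settles the case $S_A(i)\le S_A(y)$. Otherwise, consider the first jump $x\to x'$ with $S_A(x')<S_A(i)$. By (4), $U_x\ge S_A(i)$. Summing over such edges with $x'\in A$,
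$$J_i^{yz}(m,n)\le\sum_{x,x'}\ \sum_{m<l<n}J_i^{xx'}(m,l)\,J_{x'}^{yz}(l,n).$$
The bound follows by composition and induction on the at most $|E|$ values of $S_A(i)$.

POINT (iii). For a singleton, use (3). Otherwise every $x\in C$ has a neighbour in $C$, so $p_l(x,C)\ge\kappa$. By (3) and the inequality $\ln p\ge-(1-p)/p$,
$$\ln p_l(x,C)\ge-\kappa^{-1}e^{-\beta_l(s_C-U_x)}.$$
Consider the chain on $C$ with transitions $p_l(x,y)/p_l(x,C)$. It satisfies the assumptions of Lemma 4.1 on the connected graph $C$. Denote its expectation by $\hat{\mathbb E}$, and its measure $g$ at level $s_C$ by $\hat g$. For any bounded stopping time $\sigma$ and any $z\in C$, Jensen's inequality and (7), applied to $C-\{z\}$, give
$$P_{m,i}(\tau_C>\sigma)=\hat{\mathbb E}_{m,i}\prod_{m\le l<\sigma}p_{l+1}(X_l,C)\ge e^{-\hat g(C)/\kappa}\ge c\,e^{-K\hat g(z)}.\tag{13}$$
Take $\sigma=n$ and $z\in F(C)$. Then $\hat g(z)\le\sum_{l=m+1}^ne^{-\beta_lH(C)}$, which proves (iii).

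POINT (iv). Choose $z\in C$ with $z\sim j$, and let $\zeta=\inf\{l\ge m:X_l=z\}$. Taking $\sigma=\zeta\wedge n$ in (13) makes $\hat g(z)=0$. Hence
$$P_{m,i}(\zeta<\tau_C\le n)\ge c-P_{m,i}(\tau_C>n).\tag{14}$$
For a singleton this holds with $c=1$.

Now let $g$ refer to the original chain, with $s=s_C$ and $\sigma=\tau_C\wedge n$. For a start at $z$, at any time, (3) and Lemma 4.1 with $A=E-\{z\}$ and $\omega=0$ give
$$P(\tau_C\le n)\le g(C)\le K_1g(z).$$
For the start at $i$, the Markov property at $\zeta$ therefore shows that $K_1g(z)$ is at least the left side of (14). By (2), the sum in (iv) is at least $\kappa g(z)$. We conclude with (9). $\square$

PROOF OF THEOREM 4.4. Put $A=E-F_k$, $H=H_{k+1}$ and $\Theta=\Theta_H$. A cycle contained in $A$ has depth less than $H_k$, so $H(A)\le H$. If $U_j\ge U_i$, apply Lemma 4.5.

If $U_j<U_i$, choose a cycle $C$ with $i\in F(C)$ and $H(C)\ge H_k>H$. Then $j\notin C$, and $U_y\ge U_i+H$ for all $y\in B(C)$. Split the trajectory at its first exit from $C$. Apply (12) to $A\cap C$ before that time, and (9) to $A$ after it. Since $H(A\cap C)\le H$, this gives
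$$\Theta(m,n)^2G_A(m,i;n,j)\le2\sum_{y\in B(C)}\sum_l\Theta(m,l)^2G_{A\cap C}(m,i;l,y)\le Ke^{-\beta_{m+1}H}.$$
Divide by $\Theta(m,n)$ and sum over $m$. The sum is at most $K/a$, because
$$ae^{-\beta_{m+1}H}\,\Theta(m,n)^{-1}\le\Theta(m+1,n)^{-1}-\Theta(m,n)^{-1}.\qquad\square$$

## 5. No schedule beats the difficulty

This section uses nothing from Section 4.

**LEMMA 5.1.** *If $X_0$ is uniform, then $P(X_n=x)\ge e^{-\beta_nU_x}/|E|$ for all $n\ge0$.*

PROOF. This is clear for $n=0$. It propagates because $e^{-\beta_{n-1}U}\ge e^{-\beta_nU}$ and the latter measure is invariant under $p_n$. $\square$

**THEOREM 5.2.** *If $\lambda>0$ and $D_\lambda>0$, then for every cooling schedule and every $N\ge1$,*
$$M_\lambda(N)\ge\frac1{2|E|}\,\big(2|E|N\big)^{-1/D_\lambda}.$$

PROOF. Let $C$ attain the maximum defining $D_\lambda$, and define $\gamma$ by $e^{\gamma H(C)}=2|E|N$. Let $m$ be the number of $n\in[1,N]$ with $\beta_n\le\gamma$. Put
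$$\rho_m=\mathbf 1_Ce^{-\gamma U},\qquad\rho_n=\mathbf 1_C\cdot(\rho_{n-1}p_n),\quad m<n\le N.$$
Start the chain uniformly. The law of $X_m$ dominates $\rho_m/|E|$, by Lemma 5.1 if $m\ge1$ and trivially if $m=0$. Hence $M_\lambda(N)\ge\rho_N(C)/|E|$.

The measure $\pi_n=e^{-\gamma s_C}e^{\beta_n(s_C-U)}$ is invariant under $p_n$. On $C$ it is nondecreasing in $n$, and it dominates $\rho_m$ when $\beta_n\ge\gamma$. By induction, $\rho_{n-1}\le\pi_n$ for $m<n\le N$. By (3), each step therefore loses mass at most $|E|e^{-\gamma s_C}$. Thus
$$\rho_N(C)\ge e^{-\gamma U(C)}-N|E|e^{-\gamma s_C}=\tfrac12e^{-\gamma U(C)}=\tfrac12\big(2|E|N\big)^{-1/D_\lambda}.\qquad\square$$

By continuity, the bound also holds for schedules which reach temperature zero.

## 6. A sufficient condition for fast convergence

The next statement takes the place of the auxiliary Proposition 6.1 of [2].

**PROPOSITION 6.1.** *Let $\lambda>0$, $D=\tilde D_\lambda$, $0<\varepsilon<1$ and $L=\ln\varepsilon^{-1}$. Let $\eta\ge\lambda$ satisfy $H(E-F(E))\le D\eta$. Suppose that the cooling schedule satisfies $\lambda\beta_N\ge L$ and*
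$$u\beta_n<L\quad\Longrightarrow\quad u(\beta_{n+1}-\beta_n)\le ae^{-Du\beta_n}\tag{15}$$
*for all $0\le n<N$ and all $u\in\{U_x\vee\lambda:x\in E\}\cup\{\eta\}$. Then*
$$M_\lambda(N)\le\big(3e^{\eta\beta_0}+4|E|\big)\,\varepsilon.$$

PROOF. Put $A=E-F(E)$.

*Reaching a ground state.* Sum (15) with $u=\eta$ until $\eta\beta_n$ reaches $L$. This gives
$$L-\eta\beta_0\le a+a\sum_{n=1}^Ne^{-\beta_nH(A)}.$$
By (9), the probability of avoiding $F(E)$ up to time $N$ is at most $2e^{a+\eta\beta_0}\varepsilon\le3e^{\eta\beta_0}\varepsilon$.

*Discarding mass.* Put
$$\pi_n(x)=e^{-\beta_nU_x}\max\big(1,\varepsilon e^{\lambda\beta_n}\big).$$
Call $x$ *frozen* at time $n$ if $(U_x\vee\lambda)\beta_n\ge L$. Once $x$ is frozen, $\pi_n(x)$ is nondecreasing in $n$ if $U_x<\lambda$. It is nonincreasing and at most $\varepsilon$ if $U_x\ge\lambda$.

After the first visit to $F(E)$, we kill the chain at random. A chain at $x$ at time $n$ survives with probability
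$$v_n(x)=\begin{cases}1\wedge\dfrac{\pi_{n+1}(x)}{\pi_n(x)}&\text{if $x$ is frozen at time } n,\\[2mm] 1&\text{otherwise.}\end{cases}$$
For $0\le n<N$ we have
$$v_n(x)\frac{\pi_n(x)}{\pi_{n+1}(x)}\le\exp\big(ae^{-\beta_nh_A(x)}\big).\tag{16}$$
Indeed, at a frozen state the left side is at most $1$. At any other state it is at most $e^{U_x(\beta_{n+1}-\beta_n)}$, and (15) and (6) apply.

*Reversing time.* Let $\nu_n(x)$ be the probability that $X_n=x$, that $F(E)$ has been visited by time $n$, and that no killing has occurred before time $n$. We claim that
$$\nu_n\le2\pi_n,\qquad 0\le n\le N.\tag{17}$$
This is clear on $F(E)$, where $\pi_n\ge1$. For $x\in A$, split at the last visit to $F(E)$:
$$\nu_n(x)\le\sum\ \prod_{l=k+1}^np_l(x_{l-1},x_l)\prod_{l=k+1}^{n-1}v_l(x_l).$$
The sum runs over $0\le k<n$ and over the paths with $x_k\in F(E)$, $x_{k+1},\dots,x_n\in A$ and $x_n=x$. By (1), each term equals
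$$\frac{\pi_n(x)}{\pi_{k+1}(x_k)}\ \prod_{l=k+1}^np_l(x_l,x_{l-1})\ \prod_{l=k+1}^{n-1}v_l(x_l)\frac{\pi_l(x_l)}{\pi_{l+1}(x_l)}.$$
The reversed paths are distinct trajectories of the heating chain $p_n,p_{n-1},\dots$, started at $x$ and stopped on leaving $A$. By (16), the last product is at most $e^{aR}$, where $R$ is the functional of Lemma 4.2 for that chain. Since $\pi_{k+1}(x_k)\ge1$, inequality (8) proves (17).

*Adding the losses.* By (17), the probability of being killed before time $N$ is at most
$$2\sum_x\ \sum_{n<N:\ x\text{ frozen at }n}\big(\pi_n(x)-\pi_{n+1}(x)\big)^+\le2|E|\varepsilon,$$
since each inner sum vanishes or telescopes. At time $N$ all states are frozen, so (17) also gives $\nu_N(U\ge\lambda)\le2|E|\varepsilon$. Adding the three contributions proves the proposition. $\square$

## 7. Schedules of optimal order

We cool as fast as (15) allows.

**THEOREM 7.1.** *Let $\lambda>0$ and $D=\tilde D_\lambda>0$, and put $\Gamma=|E|\big(1+1/(aD)\big)$. For every $N\ge1$ there is a cooling schedule with*
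$$M_\lambda(N)\le7|E|\,(\Gamma/N)^{1/D}.$$
*When $\tilde D_\lambda=D_\lambda$, this matches Theorem 5.2 up to a factor independent of $N$.*

PROOF. We may assume $N>\Gamma$. Put $\varepsilon=(\Gamma/N)^{1/D}$, $L=\ln\varepsilon^{-1}$, $V=\{U_x\vee\lambda:x\in E\}$ and $\eta=\max V$. Then $\lambda\in V$, and $H(E-F(E))\le D\eta$ by (5) and (6).

Start from $\beta_0=0$, a value the chain does not use. While $\lambda\beta_n<L$, let $u_n$ be the largest $u\in V$ with $u\beta_n<L$, and set
$$\beta_{n+1}=\beta_n+\frac a{u_n}\,e^{-Du_n\beta_n}.$$
Afterwards keep $\beta_n$ constant. This schedule satisfies (15).

At each step with $u_n=u$, the quantity $e^{Du\beta_n}$ is less than $\varepsilon^{-D}$ and increases by at least $aD$. So there are at most $1+\varepsilon^{-D}/(aD)$ such steps. Summing over $u\in V$, we see that $\lambda\beta_n$ reaches $L$ within $\Gamma\varepsilon^{-D}=N$ steps. Proposition 6.1 applies. $\square$

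## 8. Exponential schedules

A geometric sequence can satisfy (15) for all $u>0$ at once. This explains its uniform efficiency.

**THEOREM 8.1.** *Let $\beta_0>0$, $0<\lambda\le\eta$ and $0<\varepsilon<1$. Let $U$ be any energy with $H(E-F(E))\le\eta\tilde D_\lambda$. Suppose that $\beta_n=\beta_0e^{n\xi}$, where*
$$0<\xi\le\frac a2\,\frac{\varepsilon^{\tilde D_\lambda}}{\ln\varepsilon^{-1}},\qquad N\ge\frac1\xi\big[\ln\ln\varepsilon^{-1}-\ln(\lambda\beta_0)\big].$$
*Then, for every initial distribution,*
$$P\big(U(X_N)\ge\lambda\big)\le\big(3e^{\eta\beta_0}+4|E|\big)\,\varepsilon.$$

PROOF. Put $L=\ln\varepsilon^{-1}$ and $D=\tilde D_\lambda$. If $L<1$, the bound exceeds $1$. Otherwise $\xi\le1$, so $e^\xi-1\le2\xi$. Whenever $u\beta_n<L$,
$$u(\beta_{n+1}-\beta_n)\le2\xi L\le a\varepsilon^D\le ae^{-Du\beta_n}.$$
The condition on $N$ says that $\lambda\beta_N\ge L$. Proposition 6.1 applies. $\square$

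**COROLLARY 8.2.** *Fix $\beta_0>0$, $\lambda>0$ and an energy with $\tilde D_\lambda>0$. For the horizon $N$, use $\beta_n=\beta_0e^{n\xi_N}$, where*
$$0<\xi_N\le N^{-1+o(1)},\qquad\lambda\beta_0e^{N\xi_N}\ge(1-o(1))\,\tilde D_\lambda^{-1}\ln N.$$
*Then*
$$\limsup_{N\to\infty}\frac{\ln M_\lambda(N)}{\ln N}\le-\frac1{\tilde D_\lambda}.$$
*If $\tilde D_\lambda=D_\lambda$, the limit exists and equals $-1/D_\lambda$.*

PROOF. Take $\eta=\lambda\vee\big(H(E-F(E))/\tilde D_\lambda\big)$. For $0<p<1/\tilde D_\lambda$, Theorem 8.1 applies with $\varepsilon=N^{-p}$ once $N$ is large. The last assertion follows from Theorem 5.2. $\square$

REMARK. The four tunings in Corollary 8.2 of [2] satisfy these conditions. One of them is $\xi_N=N^{-1}\ln\big(N/(\lambda\beta_0)\big)$, which does not depend on $U$.

**Conclusion.** The optimal rate follows from a count of crossings, an exponential moment and a reversal of paths, together with a comparison of measures for the lower bound. The detailed laws of exit from cycles are not needed for it, and they follow in turn from the same count.

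The constants in the convergence theorems are explicit. Those of Theorem 5.2 depend only on $|E|$, and that of Theorem 7.1 depends on the energy only through its difficulty. The constant $a$ is very small for large state spaces, and we have not tried to improve it. The argument uses reversibility, so it does not replace the nonreversible theory of [3], [5] and [15].
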